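# Generic Regularity of the Active Set in Three-Dimensional Neumann Boundary Control with a Subsolution as State Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear-quadratic Neumann boundary control problem for $-\Delta y+y=0$ on a smooth domain in three dimensions, with a pointwise lower bound on the state and no control constraints. The bound is assumed to be a smooth subsolution, for example a non-positive constant. For an open and dense set of desired states in $L_p$, $3<p<\infty$, we show that the active part of the boundary is enclosed by finitely many disjoint closed curves, and that strict complementarity holds uniformly on it. The curves are of class $C^\infty$ if the desired state is. For non-degenerate data, all singular points of the free boundary can be removed by an arbitrarily small smooth perturbation of the desired state, supported in any given ball. This is the analogue of Schaeffer's conjecture for a problem which in general has no comparison principle.

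**AMS MSC 2020**: 49K20, 35R35, 49N60

**Keywords**: optimal control, state constraints, active set, generic regularity

## 1 Introduction

Lagrange multipliers for pointwise state constraints are measures on the active set. This is classical if the states are continuous (cf. [7]). Schiela [24] addressed problems with discontinuous states, his model case being Neumann boundary control in three dimensions. For distributed control, better regularity of the multiplier is known under compatibility conditions on the bounds [8, 9]. These results do not describe the active set. Its smoothness is an assumption in the structure theory of multipliers [3] and in methods that track its boundary [18]. We are not aware of a result that justifies this assumption for the model problem of [24].

Here we prove that it holds generically, provided that the bound is a smooth subsolution. For an open and dense set of desired states in $L_p$, $3<p<\infty$, the active part of the boundary is a surface with finitely many boundary curves, and the multiplier has a continuous positive density on it. For smooth desired states the curves are smooth. If the data are non-degenerate in the sense of Section 2, this situation is reached by perturbations that are arbitrarily small in $C^\infty$. Some perturbation is necessary, because even for smooth non-degenerate data the active set may be a Cantor set. Non-degeneracy itself is shown to be dense only with respect to the $L_p$-norm.

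For the classical non-degenerate obstacle problem, generic absence of singular points was conjectured by Schaeffer [23]. It was proved by Monneau [22] in the plane and by Figalli, Ros-Oton and Serra [13] up to dimension four (for thin obstacles cf. [12]). These works show that singular points of two members of a *monotone* family of solutions cannot be too close, and conclude by a covering argument. We follow this plan. However, the control problem leads to a non-local operator for which the comparison principle fails in general, so that monotone families are not available. Our main contribution is a separation estimate that does not need them (Proposition 4.3).

We first treat an abstract obstacle problem on a surface. The control problem follows in Section 6, where the main result is stated as Theorem 6.1.

## 2 An Abstract Obstacle Problem

We look for $w=w(f)\in H^1(\Gamma)$ with
$$
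w\ge 0,\qquad \lambda:=Aw+f\ge 0,\qquad \langle\lambda,w\rangle=0. \tag{1}
$$

**Assumption 2.1** (Standing assumptions).

(i) $\Gamma$ is a smooth compact Riemannian surface without boundary, and $L:=1-\Delta_\Gamma$.

(ii) $A=L+B$, where $B$ is a real pseudodifferential operator in $\Psi^1_{1,0}(\Gamma)$.

(iii) There is $c>0$ with $\langle Av,v\rangle\ge c\|v\|_{H^1}^2$ for all $v\in H^1(\Gamma)$.

(iv) $f\in C^\alpha(\Gamma)$ for a fixed $\alpha\in(0,1)$.

No sign is imposed on the kernel of $B$. For mapping properties and kernel estimates of pseudodifferential operators we refer to [25].

By the Lions–Stampacchia theorem (1) has a unique solution, and $f\mapsto w(f)$ is Lipschitz from $H^{-1}$ to $H^1$. Let $W(F)$ denote the solution of the classical problem, in which $(A,f)$ is replaced by $(L,F)$. Then
$$
w=W(F),\qquad F:=f+Bw. \tag{2}
$$
We use the following standard facts (cf. [20, Chapters II and IV]). $W(F)$ is the smallest non-negative $v$ with $Lv+F\ge0$. The map $W:H^{-1}\to H^1$ is non-expansive. For $F\in L_p$, $2\le p<\infty$, we have $0\le LW(F)+F\le F^+$, and thus $\|W(F)\|_{W^{2,p}}\le C\|F\|_{L_p}$. Finally, any two complementary pairs of non-negative functions satisfy
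$$
(w'-w)(\lambda'-\lambda)\le0\quad\text{a.e.} \tag{3}
$$

**Lemma 2.2.** *For every $p<\infty$ we have $\|w\|_{W^{2,p}}+\|Bw\|_{W^{1,p}}\le C_p\|f\|_\infty$. The map $f\mapsto(w,F)$ is continuous from $C^\alpha$ to $C^1\times C^\alpha$. On the contact set $K:=\{w=0\}$ we have $F\ge0$, and $\lambda=F1_K$ a.e.*

*Proof.* From $w\in H^1$ we get $F\in L_2$, hence $w\in H^2$ by (2), and $Bw\in H^1\subset L_p$. A second application of (2) gives the estimate. Continuity follows from continuity in $H^1$ and compact embeddings. The formula for $\lambda$ holds because $Lw=0$ a.e. on $K$. If $F(x)<0$, then $Lw>0$ near $x$, and $w(x)>0$ by the strong maximum principle. □

**Points of the Free Boundary.** In isothermal coordinates $\xi$ the metric is $e^{2\sigma}|d\xi|^2$, and (1) implies
$$
\Delta w=G\,1_{\{w>0\}},\qquad G:=e^{2\sigma}(F+w)\in C^\alpha. \tag{4}
$$
We write $D_r(x)$ for a disc in these coordinates, and $D_r:=D_r(0)$. The following theorem is due to Caffarelli [5] and Weiss [26] for constant $G$. For Hölder continuous $G$ it can be found in [15].

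**Theorem 2.3.** *Let $w\ge0$ solve $\Delta w=G1_{\{w>0\}}$ in $D_\rho$, where $G\in C^\alpha$ and $\inf G>0$. If $0\in\partial\{w>0\}$, then one of the following holds.*

*(R) After a rotation, $w=\frac12G(0)(\xi_2^+)^2+o(|\xi|^2)$, and near $0$ the set $\{w>0\}$ is the strict epigraph of a $C^{1,\beta}$ function, for some $\beta\in(0,1)$.*

*(S) $w=\Pi+o(|\xi|^2)$, where $\Pi\ge0$ is a quadratic form with $\Delta\Pi=G(0)$.*

*As $r\to0$, the quantity*
$$
\mathcal W(r):=r^{-4}\int_{D_r}\big(|\nabla w|^2+2G(0)w\big)-2r^{-5}\int_{\partial D_r}w^2
$$
*tends to $\frac\pi{16}G(0)^2$ in case (R) and to $\frac\pi8G(0)^2$ in case (S). Moreover, $\mathcal W(r)\ge\mathcal W(0+)-Cr^\alpha$ for $r\le\rho/4$, where $C$ depends only on $\alpha$, $\rho$ and bounds for $\|G\|_{C^\alpha}$ and $1/\inf G$.*

We call $x\in K$ *degenerate* if $F(x)=0$. A point $x\in\partial K$ with $F(x)>0$ is *regular* in case (R) and *singular* in case (S). The datum $f$ is *non-degenerate* if there are no degenerate points. This takes the place of the strict superharmonicity of the obstacle in the classical theory. We call $f$ *fully regular* if there are neither degenerate nor singular points.

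**Corollary 2.4.** *The non-degenerate data and the fully regular data form open subsets of $C^\alpha(\Gamma)$.*

*Proof.* Non-degeneracy means $\min_\Gamma(w+|F|)>0$, which is an open condition by Lemma 2.2. Let $f$ be non-degenerate, let $f_n\to f$, and let $x_n\to x$ be singular points for $f_n$. Then $x\in K$ and $F(x)>0$. Passing to the limit in the last inequality of Theorem 2.3, we obtain $\mathcal W(r)\ge\frac\pi8G(x)^2-Cr^\alpha$ at $x$. Hence $x$ is neither an interior point of $K$ nor regular, so it is singular. □

## 3 Two Local Estimates in the Plane

Our first estimate says that the contact set is thin at a singular point. For constant $G$, power rates are known from [26, 14]. We give a direct proof for Hölder continuous $G$. As in [14], it exploits the sign of $w-\Pi$ on the zero set of $\Pi$.

**Lemma 3.1.** *In case (S) there is $C$ such that $|K\cap D_r|\le Cr^{2+\alpha}$ for small $r$.*

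*Proof.* If $\Pi$ is definite, then $0$ is isolated in $K$. Otherwise we may assume $\Pi=\frac12G(0)\xi_2^2$ and, after decreasing $\rho$, that $K\cap D_\rho\subset\{|\xi_2|\le|\xi_1|/4\}$. The function $z:=w-\Pi$ is $o(|\xi|^2)$, is non-negative on the $\xi_1$-axis, and satisfies
$$
\Delta z=G-G(0)-G1_K .
$$
Identify $\xi$ with $\xi_1+i\xi_2$. For $r<\rho/2$ define
$$
H(\xi):=\frac{r}{\xi^2(r-i\xi)},\qquad \varphi(\xi):=\operatorname{Re}H(\xi_1+i|\xi_2|).
$$
Then $\varphi$ is even in both variables, harmonic off the axis, and
$$
|\varphi|+|\xi||\nabla\varphi|\le \frac{Cr}{|\xi|^2(r+|\xi|)}. \tag{5}
$$
The Cauchy–Riemann equations give
$$
\partial_2\varphi(\xi_1,0+)=-\frac{d}{d\xi_1}\,\frac{r}{\xi_1(r^2+\xi_1^2)}>0 .
$$
Thus, away from $0$, $\Delta\varphi$ is a non-negative measure on the axis.

For $0\le\xi_2\le\xi_1/4$ we have
$$
\arg H=-2\arg\xi+\arctan\frac{\xi_1}{r+\xi_2}\in[-\tfrac12,\tfrac\pi2),
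$$
and $\arg H\le\pi/4$ if also $|\xi|\le r$. Hence $\varphi\ge0$ on $K\cap D_\rho$, and $\varphi\ge cr^{-2}$ on $K\cap D_r$.

Let $\chi$ be a standard cut-off function, supported in $D_\rho\setminus D_\varepsilon$ and equal to one on $D_{\rho/2}\setminus D_{2\varepsilon}$. Since $z\Delta\varphi\ge0$, (5) yields
$$
\int\chi\varphi\,\Delta z\ge\int z\,(2\nabla\chi\cdot\nabla\varphi+\varphi\Delta\chi)\ge-Cr-C\varepsilon^{-2}\sup_{D_{2\varepsilon}}|z| .
$$
Letting $\varepsilon\to0$ we conclude
$$
cr^{-2}|K\cap D_r|\le Cr+\int_{D_\rho}|\varphi|\,|G-G(0)|\le Cr^\alpha.\qquad\square
$$

The second estimate concerns differences of solutions. These satisfy equations of the form
$$
\Delta z+q=\nu,\qquad z\nu\ge0, \tag{6}
$$
with $z\in H^2$ and $q,\nu\in L_2$. By Kato's inequality, (6) implies $-\Delta z^\pm\le|q|1_{\{\pm z>0\}}$. We will combine this with the local maximum principle [16, Theorem 8.17]: if $0\le z\in H^1(D_{2\rho})$, $-\Delta z\le g$ and $t>1$, then
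$$
\sup_{D_\rho}z\le C\big(\rho^{-1}\|z\|_{L_2(D_{2\rho})}+\rho^{2-2/t}\|g\|_{L_t(D_{2\rho})}\big). \tag{7}
$$
From now on we set
$$
\gamma:=\alpha/4,\qquad a(\rho):=\min\{z(0,\rho/2),\,z(0,-\rho/2)\},\qquad M(\rho):=\sup_{D_\rho}|z| .
$$
Parts (a) and (b) below propagate approximate positivity, in the manner of De Silva and Savin [10]. Part (c) will control the non-local term.

**Lemma 3.2.** *There are $\theta,\eta\in(0,1/4)$ and $C_0$, depending only on $\gamma$, with the following property. Let (6) hold in $D_1$, with $\nu=0$ on $\{|\xi_2|>\eta\}$. Suppose that*
$$
a(1)>0,\qquad z\ge-\eta\,a(1)\ \text{ in }D_1,\qquad \|q\|_{L_2(D_1)}\le\eta\,a(1). \tag{8}
$$
*Then:*

*(a) $a(\theta)\ge\theta^{1+\gamma}a(1)$.*

*(b) $z\ge-\eta\,a(\theta)$ in $D_\theta$.*

*(c) $M(\theta)\le\theta^{1/2}M(1)$ or $a(\theta)\ge\eta M(1)$.*

*(d) $a(1)/32\le z(0)+C_0\|\nu\|_{L_2(D_1)}$.*

*Proof.* We normalize $a(1)=1$ and begin with (d). The mean of $z$ over $D_{1/4}((0,1/2))$ is at least $1-C\eta$. By (8), its mean over $D_1$ is then at least $1/16-C\eta$. This mean differs from $z(0)$ by at most $C_0\|\Delta z\|_{L_2}\le C_0(\eta+\|\nu\|_{L_2})$. Thus (d) holds for small $\eta$.

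For the other assertions we fix a small $\theta$ with $\theta^\gamma<1/2$. It suffices to show that for any sequence $z_n$ which satisfies the hypotheses with $\eta_n\to0$, the assertions hold along a subsequence.

On each side of the strip, $z_n$ differs from a non-negative harmonic function by $O(\eta_n)$, uniformly. By Harnack's inequality we may therefore assume that $z_n/z_n(0,\pm1/2)$ converges locally uniformly in the open upper, respectively lower, half disc. The limits $H_\pm$ are positive and harmonic, with $H_\pm(0,\pm1/2)=1$. Harnack's inequality in $D_{1/2}((0,\pm1/2))$ gives $H_\pm(0,\pm\theta/2)\ge\theta/2$. Since $z_n(0,\pm1/2)\ge1$, (a) holds for large $n$.

Positivity of $H_\pm$ also implies $|\{z_n<0\}|\to0$. Hence (7), with $t=3/2$, and Hölder's inequality yield $\sup_{D_{1/2}}z_n^-=o(\eta_n)$. Together with (a) this proves (b).

For (c) suppose that $a_n(\theta)<\eta_nM_n(1)$. Along a subsequence, $z_n/M_n(1)$ then tends to zero locally uniformly in one of the half discs, say the lower one. The function $|z_n|/M_n(1)$ is bounded by one, and it is subharmonic up to a uniform error $O(\eta_n)$. On $D_{1/2}\cap\{\xi_2>-\theta\}$ we compare it with the non-negative harmonic function
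$$
C\big(\xi_1^2+(\xi_2+\theta)-(\xi_2+\theta)^2\big).
$$
For a suitable absolute constant $C$, this function is at least one on the circular part of the boundary. It follows that $\limsup M_n(\theta)/M_n(1)\le3C\theta$. This is less than $\theta^{1/2}$ if $\theta$ was chosen small enough. □

## 4 An Auxiliary Splitting and its Properties

We split $B$ into a smoothing part, which can be compensated by the data, and a remainder, which is small in a weak norm.

Let $\sum_l\chi_l^2=1$ be a finite partition of unity, subordinate to charts. Let $\rho_\delta$ be a standard mollifier and define
$$
S_\delta v:=\sum_l\chi_l\,\big(\rho_\delta*(\chi_lv)\big),\qquad B_\delta:=(I-S_\delta)B .
$$
The operators $S_\delta$ are smoothing and form a bounded family in $\Psi^0_{1,0}$. Also $\|I-S_\delta\|_{L_2\to H^{-1}}\le C\delta$. Hence $B_\delta$ is bounded in $\Psi^1_{1,0}$. If $b_\delta$ denotes its kernel off the diagonal, then uniformly in $\delta$
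$$
\|B_\delta v\|_{L_2}\le C\|v\|_{H^1},\qquad \|B_\delta v\|_{H^{-1}}\le C\delta\|v\|_{H^1},\qquad |b_\delta(x,x')|\le C\operatorname{dist}(x,x')^{-3}. \tag{9}
$$
Below, $w',F',\lambda',K'$ belong to a second datum $f'$.

**Lemma 4.1.** *There are $\delta_0\in(0,1)$ and $C$ such that for $\delta\le\delta_0$*
$$
\|w'-w\|_{H^1}\le C\,\|f'-f+S_\delta B(w'-w)\|_\infty .
$$

*Proof.* We have
$$
(L+B_\delta)(w'-w)+\big(f'-f+S_\delta B(w'-w)\big)=\lambda'-\lambda .
$$
Test with $w'-w$ and use (3) and (9). □

Next we sort the singular points into countably many classes with uniform constants. Take finitely many isothermal charts, defined near $\overline{D_2}$, such that the images of $D_1$ cover $\Gamma$. Add all their rotations by rational angles. Let $\eta$ be as in Lemma 3.2. Given one of these charts and $j\in\mathbb N$, we call $x\in\overline{D_1}$ a *$j$-thin point* for $f$ if $w(x)=0$ and
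$$
w(\xi)\ge|\xi-x|^2/j\quad\text{whenever }|\xi-x|\le1/j\text{ and }|\xi_2-x_2|\ge\tfrac\eta4|\xi-x|, \tag{10}
$$
$$
\|\lambda\|_{L_2(D_r(x))}\le j\,r^{1+2\gamma}\quad\text{for }r\le1/j. \tag{11}
$$

**Lemma 4.2.** *Every singular point is $j$-thin for some chart and some $j$. For a fixed chart and fixed $j$, the data that have a $j$-thin point form a closed subset of $C^\alpha(\Gamma)$.*

*Proof.* Choose the chart such that $\Pi>0$ on $\{|\xi_2|\ge\frac\eta4|\xi|\}\setminus\{0\}$. Then (10) holds for large $j$ by (S), and (11) holds by Lemma 3.1 and $\lambda=F1_K$. If the data converge, then $w$ converges uniformly and $\lambda$ converges weakly in $L_2$. Thus all conditions pass to a limit of the points $x$. □

The following proposition is our substitute for monotonicity. Its hypothesis does not require $w'\ge w$.

**Proposition 4.3.** *Fix a chart and $j$. There are $\delta\in(0,\delta_0]$, $r_*>0$ and $C$ with the following property. Let $f,f'\in C^\alpha(\Gamma)$ and $s>0$ satisfy*
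$$
\|f'-f+S_\delta B(w'-w)+s\|_\infty\le\delta s. \tag{12}
$$
*If $x$ is $j$-thin for $f$, $x'$ is $j$-thin for $f'$, and $|x-x'|\le r_*$, then*
$$
s\le C\,|x_1-x_1'|^{1+\gamma}.
$$

*Proof.* The constants below may depend on $A$, $\alpha$, the chart and $j$. They do not depend on $f,f',s,x,x'$ or $\delta$. We fix $\delta$ in Step 5.

*Step 1: A non-negative approximation.* Let $v:=(w'-w)/s$. By Lemma 4.1, $\|v\|_{H^1}\le C$. By (12),
$$
F'=F-s+sk,\qquad k=e+B_\delta v,\qquad\|e\|_\infty\le\delta .
$$
So (9) gives $\|k\|_{L_2}\le C$ and $\|k\|_{H^{-1}}\le C\delta$.

Define $\tau:=(W(F-s)-w)/s$. The characterization of $W$ as a smallest supersolution yields $0\le\tau\le1$. In particular, the contact set of $W(F-s)$ lies in $K$.

Since $W$ is non-expansive, $\|v-\tau\|_{H^1}\le C\delta$. By (3) and Kato's inequality, $-\Delta_\Gamma|v-\tau|\le|k|$. Applying (7) with $\rho=\delta^{1/2}$ we obtain
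$$
\|v-\tau\|_\infty\le C\delta^{1/2}. \tag{13}
$$
We may thus assume $|v|\le2$. In the chart, both $v$ and $\tau$ satisfy (6), where
$$
q_v=e^{2\sigma}(1-k-v),\qquad \nu_v=e^{2\sigma}(\lambda-\lambda')/s,\qquad q_\tau=e^{2\sigma}(1-\tau),
$$
and $\nu_\tau$ vanishes outside $K$.

*Step 2: One change of scale.* Translate the coordinates so that $x'=0$, and let $r:=4|x|/\eta$. By (10) for both points,
$$
(K\cup K')\cap\overline{D_R}\subset\{|\xi_2|\le\eta R\}\qquad\text{for }r\le R\le1/(2j). \tag{14}
$$
For $z=v$ or $z=\tau$ define
$$
R_i:=\theta^i,\quad a_i:=a(R_i),\quad N_0:=2,\quad N_{i+1}:=\max\{\theta^{1/2}N_i,\,M(R_{i+1})\},\quad \varrho_i:=\frac{R_iN_i}{a_i}.
$$
Superscripts will indicate the choice of $z$. Let $r\le R_i\le1/(2j)$. Then Lemma 3.2 applies to $z(R_i\,\cdot)$, provided that
$$
a_i>0,\qquad z\ge-\eta a_i\ \text{ in }D_{R_i},\qquad R_i\|q_z\|_{L_2(D_{R_i})}\le\eta a_i. \tag{15}
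$$
In this case the first two conditions in (15) also hold for $i+1$, and
$$
a_{i+1}\ge\theta^{1+\gamma}a_i,\qquad \varrho_{i+1}\le\max\{\theta^{1/4}\varrho_i,\ R_{i+1}/\eta\}. \tag{16}
$$
To see the second inequality, assume first $N_{i+1}=\theta^{1/2}N_i$. Then $\varrho_{i+1}\le\theta^{1/2-\gamma}\varrho_i$, and $\gamma<1/4$. Otherwise $N_{i+1}=M(R_{i+1})>\theta^{1/2}M(R_i)$, and (c) gives $a_{i+1}\ge\eta N_{i+1}$.

*Step 3: The non-local term.* We claim that for $R=R_i\le1/4$
$$
\|q_v\|_{L_2(D_R)}\le C_1N_i^v. \tag{17}
$$
By definition, $R^{1/2}\le N_i^v$, and $M^v(\rho)\le C(\rho/R)^{1/2}N_i^v$ for $R\le\rho\le1$.

Let $\chi$ be a cut-off function, supported in $D_{4R}$ and equal to one on $D_{2R}$. We test (6) with $\chi^2v$. Since $v\nu_v\ge0$ and $\|q_v\|_{L_2}\le C$, this gives
$$
\|\chi v\|_{H^1}\le C\big(M^v(4R)+R\big)\le CN_i^v .
$$
Hence $\|B_\delta(\chi v)\|_{L_2}\le CN_i^v$. On $D_R$, the kernel bound in (9) gives
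$$
|B_\delta((1-\chi)v)|\le C+C\int_{2R}^1M^v(\rho)\rho^{-2}\,d\rho\le CN_i^v/R .
$$
The remaining terms of $q_v$ are bounded, and (17) follows.

*Step 4: Large scales.* We first show
$$
a^\tau(R)\ge c_1R^{3/2}\qquad\text{for }4r\le R\le1/(4j). \tag{18}
$$
By (14), the truncated sector $\{\xi_2>R/4+|\xi_1|/\sqrt3\}\cap D_{1/(4j)}$ does not meet $K$. So $\tau$ is non-negative and superharmonic there. Each point of its circular boundary is the centre of a disc of radius $1/(40j)$ that does not meet $K$. In such a disc $L\tau=1$ and $\tau\ge0$, hence $\tau\ge c$ at its centre.

The sector has opening $2\pi/3$. Comparison with its positive harmonic function of degree $3/2$ gives $\tau(0,R/2)\ge c_1R^{3/2}$. The same holds at $(0,-R/2)$, which proves (18).

Since $R\|q_\tau\|_{L_2(D_R)}\le CR^2$, we can fix $i_1$ with
$$
R_{i_1}\le\min\{1/(4j),\ \eta^2/(4C_1)\}
$$
such that $\tau$ satisfies (15) whenever $i\ge i_1$ and $R_i\ge4r$. By (18), $\varrho^\tau_{i_1}\le C$ if $R_{i_1}\ge4r$. Thus (16) yields a fixed index $i_2\ge i_1$ such that
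$$
\varrho_{i_2}^\tau\le\eta/(4C_1),
$$
provided that $4r\le R_{i_2}$. We ensure the latter by our choice of $r_*$.

*Step 5: Small scales.* By (13) we can now fix $\delta$ such that
$$
\|v-\tau\|_\infty\le\min\{\tfrac\eta2c_1R_{i_2}^{3/2},\ R_{i_2}^{1/2}\}.
$$
At $i=i_2$ this gives $a_i^v\ge a_i^\tau/2$, $v\ge-\eta a_i^v$ and $N_i^v\le2N_i^\tau$. Consequently $\varrho_i^v\le\eta/C_1$.

By (17), the inequality $\varrho_i^v\le\eta/C_1$ implies the third condition in (15). By (16), it is inherited by $i+1$. Induction shows that for all $i\ge i_2$ with $R_i\ge r$, the function $v$ satisfies (15) and $a_i^v\ge cR_i^{1+\gamma}$.

*Step 6: Conclusion.* For these $i$ we apply Lemma 3.2(d) and multiply by $s$. We have $sv(x')=-w(x')$, and (11) bounds $s\nu_v$. Hence
$$
c\,s\,R_i^{1+\gamma}+w(x')\le CR_i^{2+2\gamma}.
$$
If $x=x'$, we could let $i\to\infty$ and obtain $s=0$. Thus $x\ne x'$, and the largest admissible $i$ gives
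$$
s\le C|x-x'|^{1+\gamma},\qquad w(x')\le C|x-x'|^{2+2\gamma}.
$$
After decreasing $r_*$, the second inequality and (10) imply $|x_2-x_2'|<\frac\eta4|x-x'|$. So $|x-x'|\le2|x_1-x_1'|$, and the assertion follows. □

## 5 Abstract Regularity Results

We now remove singular points, then degenerate points, and finally prove smoothness at regular points.

Let $\mathcal I:=[-1,1]^{\mathbb N}$, equipped with the product of the normalized Lebesgue measures. To find directions that satisfy (12), we use that solution maps of variational inequalities are differentiable almost everywhere (cf. Mignot [21]).

**Theorem 5.1.** *Let Assumption 2.1 hold. Let $e_1,e_2,\dots\in C^\alpha(\Gamma)$ span a dense subspace of $C(\Gamma)$, with $\sum_l\|e_l\|_{C^\alpha}<\infty$. Then for almost every $\omega\in\mathcal I$, the solution for*
$$
f_\omega:=f+\sum_l\omega_le_l
$$
*has no singular point.*

*Proof.* By Lemma 4.2 it suffices to fix a chart and $j$, and to exclude $j$-thin points for almost every $\omega$. Let $\delta$ and $r_*$ be given by Proposition 4.3.

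For each $m$, the map $(\omega_1,\dots,\omega_m)\mapsto w(f_\omega)\in H^1$ is Lipschitz. We apply Rademacher's theorem for Hilbert space valued maps, and Fubini's theorem. For almost every $\omega$, the limit
$$
\dot w_\omega h:=\lim_{s\to0}\frac{w(f_\omega+sh)-w(f_\omega)}{s}
$$
then exists in $H^1$ for all $h\in\operatorname{span}\{e_l\}$ and is linear in $h$. By Lipschitz continuity, $\dot w_\omega$ extends to a bounded operator $C(\Gamma)\to H^1$.

The operator $T_\omega:=I+S_\delta B\dot w_\omega$ is a compact perturbation of the identity on $C(\Gamma)$. Lemma 4.1 and density give $\|\dot w_\omega h\|_{H^1}\le C\|T_\omega h\|_\infty$. So $T_\omega h=0$ implies $\dot w_\omega h=0$, and then $h=0$. By the Fredholm alternative, $T_\omega$ is surjective.

Hence there is a finite rational combination $h=\sum_l b_le_l\neq0$ with $\|T_\omega h+1\|_\infty<\delta$. For some $n\in\mathbb N$ it follows that
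$$
\big\|sh+S_\delta B\big(w(f_\omega+sh)-w(f_\omega)\big)+s\big\|_\infty\le\delta s\qquad\text{for }0<s\le1/n. \tag{19}
$$

There are only countably many pairs $(b,n)$, and we fix one of them. Let $\mathcal N$ be the set of all $\omega\in\mathcal I$ that satisfy (19) and for which $f_\omega$ has a $j$-thin point. This set is closed, and it remains to show that it is a null set.

Consider a line $t\mapsto\omega+tb$. For each $t$ with $\omega+tb\in\mathcal N$ choose a $j$-thin point $x(t)$. Divide these $t$ into finitely many classes, within which $|t-t'|\le1/n$ and $|x(t)-x(t')|\le r_*$. For $t<t'$ in the same class, (19) at $\omega+tb$ is exactly (12) with $s=t'-t$. Thus
$$
|t-t'|\le C|x_1(t)-x_1(t')|^{1+\gamma}.
$$
Cutting the range $[-1,1]$ of $x_1$ into $m$ equal intervals, we see that each class has outer measure at most $Cm^{-\gamma}$, for every $m$. So $\mathcal N$ meets every line parallel to $b$ in a null set. By Fubini's theorem, $\mathcal N$ is a null set. □

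For degenerate points we use an observation of Caffarelli and Rivière [6] on the classical problem.

**Theorem 5.2.** *Let Assumption 2.1(i)–(iii) hold, and let $3<p<\infty$. Then the fully regular data are open and dense in $X:=W^{1-1/p,p}(\Gamma)$.*

*Proof.* We have $X\hookrightarrow C^\alpha$ for $\alpha=1-3/p$, so openness follows from Corollary 2.4. Theorem 5.1, with small smooth $e_l$, shows that every non-degenerate datum is a limit in $X$ of fully regular ones. It remains to prove that non-degenerate data are dense.

Let $f\in X$. Then $F\in X$ by Lemma 2.2. By Sard's theorem there are smooth $F_n\to F$ in $X$ for which $0$ is a regular value. Define
$$
w_n:=W(F_n),\qquad f_n:=F_n-Bw_n .
$$
Then $w_n=w(f_n)$. Further, $Bw_n$ is bounded in $W^{1,p}$ and converges to $Bw$ in $L_2$, so $f_n\to f$ in $X$.

Suppose that $w_n(x)=F_n(x)=0$. The set $\{F_n<0\}$ satisfies an interior disc condition at $x$, and in this set $Lw_n>0$ and $w_n>0$. Hopf's lemma gives $\nabla w_n(x)\ne0$. This is impossible at a minimum of the $C^1$ function $w_n$. □

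The regularity theorem of Kinderlehrer and Nirenberg [19] does not give smoothness at regular points, because $G$ in (4) contains the non-smooth function $Bw$. (For a related difficulty with stable operators cf. [1].) We combine their transformation with Angenent's parameter trick [2], localized as in [11].

**Theorem 5.3.** *Let Assumption 2.1 hold with $f\in C^\infty(\Gamma)$. Then $\partial K$ is a $C^\infty$ curve near every regular point.*

*Proof.* We use coordinates as in (R), with the regular point at $0$.

*Step 1: Legendre transformation.* In $\{w>0\}$ we have $\Delta\partial_lw=\partial_lG$, and $\partial_lw$ vanishes on the $C^{1,\beta}$ boundary. Since $G\in C^\beta$, it follows from [16, Corollary 8.36] that $w$ is $C^{2,\beta}$ up to this boundary. Also $\partial_2^2w(0)=G(0)>0$.

Hence $\zeta:=(\xi_1,\partial_2w)$ is a local $C^{1,\beta}$ change of variables onto $\{\zeta_2\ge0\}$. The function $\phi(\zeta):=\xi_2\zeta_2-w(\xi)$ is of class $C^{2,\beta}$ and vanishes for $\zeta_2=0$. Writing derivatives of $\phi$ as subscripts, we have
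$$
\xi=\Phi(\zeta):=(\zeta_1,\phi_2),\qquad (\Delta w)\circ\Phi=E:=-\phi_{11}+\frac{1+\phi_{12}^2}{\phi_{22}} .
$$
The free boundary is the graph of $\phi_2(\cdot,0)$. Fix a small smooth convex domain $\mathcal O\subset\{\zeta_2>0\}$ that coincides with the half plane near $0$.

*Step 2: An integral equation.* Let $Q$ be a parametrix of $\Delta_\Gamma$. Up to a smooth function, $G$ equals $e^{2\sigma}(B+1)Q\Delta_\Gamma w$. The operator $(B+1)Q$ has order $-1$. Near $0$, the function $\Delta_\Gamma w$ vanishes a.e. outside $\Phi(\mathcal O)$. Therefore
$$
E(\zeta)=g(\Phi(\zeta))+\int_{\mathcal O}\mathcal K\big(\Phi(\zeta),\Phi(\zeta)-\Phi(\zeta')\big)\,E(\zeta')\det\nabla\Phi(\zeta')\,d\zeta' \tag{20}
$$
on $\overline{\mathcal O}$. Here $g$ is of class $C^\beta$ and is smooth near $0$. For all multi-indices $m,n$ the kernel satisfies
$$
|\partial_\xi^m\partial_z^n\mathcal K(\xi,z)|\le C_{m,n}|z|^{-1-|n|} .
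$$

For every $\beta'<1$, the integral in (20) defines a smooth map of $(\Phi,E)\in C^1\times L_\infty$ into $C^{\beta'}(\overline{\mathcal O})$, near the given bi-Lipschitz map $\Phi$. Indeed, the $l$-th derivative of the kernel in a direction $\dot\Phi$ is a sum of terms
$$
(\partial_\xi^m\partial_z^n\mathcal K)\;\dot\Phi(\zeta)^m\,\big(\dot\Phi(\zeta)-\dot\Phi(\zeta')\big)^n,\qquad|m|+|n|=l .
$$
These are bounded by $C\|\dot\Phi\|^l_{C^1}|\zeta-\zeta'|^{-1}$, and their $\zeta$-gradients by $C\|\dot\Phi\|^l_{C^1}|\zeta-\zeta'|^{-2}$. In the plane, such kernels map $L_\infty$ boundedly into $C^{\beta'}$. Taylor's formula then yields smoothness.

*Step 3: Translations.* Let $\chi_1,\chi_2$ be smooth cut-off functions, with $\chi_1=1$ near $0$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$. We take $\operatorname{supp}\chi_2$ so small that $\mathcal O$ agrees with the half plane near it, and that $g$ is smooth near $\Phi(\overline{\mathcal O}\cap\operatorname{supp}\chi_2)$. For small $|s|$,
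$$
\Theta_s(\zeta):=\zeta+(s\chi_1(\zeta),0)
$$
is a diffeomorphism of $\overline{\mathcal O}$. Let $Y$ be the space of functions in $C^{2,\beta/2}(\overline{\mathcal O})$ that vanish on $\partial\mathcal O$. Then $s\mapsto\phi^s:=\phi\circ\Theta_s$ is a continuous curve in $\phi+Y$.

By the chain rule, $\Phi\circ\Theta_s$ and $E\circ\Theta_s$ are smooth expressions in $s$, $\zeta$ and the derivatives of $\phi^s$ up to order one and two, respectively. Equation (20) remains valid if $(\Phi,E)$ is replaced by this pair. Its first term on the right can be written as
$$
\chi_2\,g(\Phi\circ\Theta_s)+(1-\chi_2)\,g(\Phi),
$$
where we regard the last summand as a fixed function. We arrive at an equation $\mathcal F(s,\phi^s)=0$, where $\mathcal F$ is a smooth map from a neighbourhood of $(0,\phi)$ in $\mathbb R\times(\phi+Y)$ to $C^{\beta/2}(\overline{\mathcal O})$.

*Step 4: The implicit function theorem.* The linearization of $E$ is
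$$
-\partial_1^2+2\frac{\phi_{12}}{\phi_{22}}\partial_1\partial_2-\frac{1+\phi_{12}^2}{\phi_{22}^2}\partial_2^2 .
$$
This operator is uniformly elliptic, so it is an isomorphism $Y\to C^{\beta/2}$ by Schauder theory. The other terms of $J:=\partial_\varphi\mathcal F(0,\phi)$ map into $C^\beta$ and are therefore compact. Hence $J$ is a Fredholm operator of index zero.

Let $g_1,\dots,g_m$ be a basis of a complement of its range. Choose $\vartheta_1,\dots,\vartheta_m\in C_c^\infty(\mathcal O)$ dual to a basis of its kernel. The map
$$
(s,\varphi)\mapsto\mathcal F(s,\varphi)+\sum_{l=1}^mg_l\int_{\mathcal O}(\varphi-\phi^s)\vartheta_l
$$
is smooth, because a change of variables moves the dependence on $s$ to $\vartheta_l$. It vanishes at $(s,\phi^s)$, and its derivative in $\varphi$ at $(0,\phi)$ is invertible.

By the implicit function theorem and its uniqueness statement, $s\mapsto\phi^s$ is smooth. In particular, $s\mapsto\partial_2\phi^s(0)=\phi_2(s,0)$ is smooth. □

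## 6 The Active Set in Neumann Boundary Control

Let $\Omega\subset\mathbb R^3$ be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $\kappa>0$, and let $y_d\in L_p(\Omega)$ with $3<p<\infty$. Up to a scaling of $\kappa$, the model problem of [24] is
$$
\min_{u\in L_2(\Gamma)}\ \frac12\|y-y_d\|_{L_2(\Omega)}^2+\frac\kappa2\|u\|_{L_2(\Gamma)}^2, \tag{21}
$$
$$
-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ on }\Gamma,\qquad y\ge\underline y\ \text{ a.e. in }\Omega. \tag{22}
$$
We assume that
$$
\underline y\in C^\infty(\overline\Omega),\qquad-\Delta\underline y+\underline y\le0\ \text{ in }\Omega. \tag{23}
$$

Eliminating the control in favour of the state is a standard device (cf. e.g. [17]). Let $Pg$ solve $-\Delta y+y=0$ with Dirichlet data $g$, and let $\Lambda g:=\partial_nPg$. We use the following facts.

- $\Lambda$ is a self-adjoint, invertible, classical pseudodifferential operator of order one, with the same principal symbol as $\sqrt{-\Delta_\Gamma}$ (cf. [25]). The operator $P^*P$ is pseudodifferential of order $-1$ (cf. [4]).
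- By Green's formula, $P^*y=-\partial_nz$, where $-\Delta z+z=y$ and $z|_\Gamma=0$. By elliptic regularity and the trace theorem for $W^{2,p}(\Omega)$, the operator $P^*:L_p(\Omega)\to X=W^{1-1/p,p}(\Gamma)$ is bounded and surjective. It also maps $C^\infty(\overline\Omega)$ onto $C^\infty(\Gamma)$.

Controls $u=\Lambda g\in L_2(\Gamma)$ thus correspond to traces $g\in H^1(\Gamma)$. Let $\psi:=\underline y|_\Gamma$. By (23) and the weak maximum principle, the state constraint is equivalent to $g\ge\psi$. So (21)–(22) has a unique solution $(u_*,y_*)$, and $w:=y_*|_\Gamma-\psi$ solves (1) with
$$
A=\Lambda^2+\kappa^{-1}P^*P,\qquad f=A\psi-\kappa^{-1}P^*y_d. \tag{24}
$$
Assumption 2.1 holds with $\alpha=1-3/p$.

The comparison principle rests on the inequality $\langle Av,v'\rangle\le0$ for non-negative $v,v'$ with disjoint supports. Since $(Pv,Pv')_{L_2}>0$ for non-zero such functions, this inequality fails, at least for small $\kappa$.

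By Lemma 2.2, $y_*$ is continuous on $\overline\Omega$, and $K=\{x\in\Gamma:y_*(x)=\underline y(x)\}$. By the strong maximum principle, $K$ is the whole active set unless $y_*\equiv\underline y$.

The function $\mu:=\kappa F1_K$ is the surface density of a Lagrange multiplier. Indeed, define the adjoint state $\varphi_*$ by
$$
-\Delta\varphi_*+\varphi_*=y_*-y_d\ \text{ in }\Omega,\qquad\partial_n\varphi_*=-\mu\ \text{ on }\Gamma .
$$
Then $\varphi_*|_\Gamma=\Lambda^{-1}\big(P^*(y_*-y_d)-\mu\big)=-\kappa u_*$, while $\mu\ge0$ and $\mu\,(y_*-\underline y)=0$ on $\Gamma$.

We call $y_d$ non-degenerate if $f$ in (24) is. Let $\mathcal G$ be the set of all $y_d\in L_p(\Omega)$ for which $f$ is fully regular.

**Theorem 6.1.** *Consider (21)–(22) on a smooth bounded domain $\Omega\subset\mathbb R^3$, with $\kappa>0$, $3<p<\infty$, and a bound that satisfies (23).*

*(i) $\mathcal G$ is open and dense in $L_p(\Omega)$.*

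*(ii) For $y_d\in\mathcal G$, the set $K$ is a compact surface whose boundary consists of finitely many disjoint closed $C^1$ curves ($K$ or $\partial K$ may be empty). The restriction of $\mu$ to $K$ is Hölder continuous and bounded away from zero.*

*(iii) For $y_d\in\mathcal G\cap C^\infty(\overline\Omega)$, these curves are of class $C^\infty$, and $u_*\in C^\infty(\Gamma\setminus\partial K)$.*

*(iv) Let $\Omega_0\subset\Omega$ be open and non-empty. Let $\phi_1,\phi_2,\dots\in C_c^\infty(\Omega_0)$ span a dense subspace of $L_p(\Omega_0)$, with $\sum_l\|\phi_l\|_{L_p}<\infty$. Then for every $y_d\in L_p(\Omega)$ and almost every $\omega\in\mathcal I$, the desired state $y_d+\sum_l\omega_l\phi_l$ produces no singular point.*

*(v) Let $y_d$ be non-degenerate, and let $\Omega_0$ be as in (iv). For all $m\in\mathbb N$ and $\varepsilon>0$ there is $\phi\in C_c^\infty(\Omega_0)$ with $\|\phi\|_{C^m}<\varepsilon$ and $y_d+\phi\in\mathcal G$.*

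*Proof.* (i): The affine map $y_d\mapsto f$ from $L_p(\Omega)$ to $X$ is continuous and surjective, hence open. So the assertion follows from Theorem 5.2.

(ii): Every point of the compact set $\partial K$ is regular, so (R) describes $K$ near each of them. Further, $F\in C^\alpha$ is positive on the compact set $K$.

(iii): Here $f$ is smooth, and Theorem 5.3 applies. In the interior of $K$ we have $w=0$. Outside $K$, the function $w$ solves the elliptic equation $Aw=-f$. Thus $w$ is smooth off $\partial K$. By pseudolocality, so is $u_*=\Lambda(w+\psi)$.

(iv): By Theorem 5.1 it suffices to show that the functions $P^*\phi_l$ span a dense subspace of $C(\Gamma)$. Suppose that a Radon measure on $\Gamma$ annihilates all of them. Its Poisson integral solves $-\Delta y+y=0$ in $\Omega$ and vanishes on $\Omega_0$. By analyticity it vanishes on $\Omega$. So the measure annihilates $P^*C_c^\infty(\Omega)$. This space is dense in $X$, and hence in $C(\Gamma)$. Thus the measure is zero.

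(v): Choose the $\phi_l$ in (iv) such that $\sum_l\|\phi_l\|_{C^m}<\varepsilon$. By Corollary 2.4, we may take this sum so small that all perturbed data are non-degenerate. By (iv), one of them lies in $\mathcal G$. Since $\mathcal G$ is open, a finite partial sum of its series serves as $\phi$. □

The exceptional set is not empty. Let $Z$ be a non-empty closed subset of a smooth closed curve in $\Gamma$, for example a Cantor set. Take a smooth $w\ge0$ with zero set $Z$ which, near the curve, is the squared distance to the curve plus a smooth non-negative function. Choose a smooth $y_d$ with $P^*y_d=\kappa A(w+\psi)$. Then $w$ solves (1) with $\lambda=0$, so $K=Z$. On $Z$ we have $F=\Delta_\Gamma w\ge2$. Hence $y_d$ is smooth and non-degenerate, and every point of $Z$ is singular.

## 7 Conclusion and Outlook

For the model problem of [24] with a subsolution as bound, the structure that is commonly assumed for the active set is the generic one. Singular points were removed without a monotone family of solutions. The data compensate the smoothing part of the non-local operator, and the alternative in Lemma 3.2(c) controls the remainder on all smaller scales.

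Three questions are left open. First, we have removed singular points by perturbations that are small in $C^\infty$, but degenerate points only by perturbations that are small in $L_p$. We do not know whether non-degenerate desired states are dense in the topology of $C^\infty(\overline\Omega)$. Second, without (23) interior contact points may approach the boundary, and the reduction to a problem on $\Gamma$ is lost. Third, Lemma 3.1 and the covering argument use that $\Gamma$ is two-dimensional, so higher dimensions will require finer information on singular points, as in [13].
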